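# Tight bounds on the multicommodity formulation for multi-level uncapacitated lot-sizing with sales

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multicommodity formulation is known to be exact for single-level uncapacitated lot-sizing with sales and zero demands. We determine how much of this property survives with $L$ levels in series and $T$ periods. Our measure is the worst-case factor by which the set-up costs must be multiplied before the linear relaxation stops overestimating the optimal profit. For every fixed $L$ this factor is $\Theta(\ln T/\ln^{(L)}T)$, where $\ln^{(L)}$ is the $L$-fold iterated logarithm. The lower bound holds with zero demands and stationary set-up and holding costs. The upper bound allows arbitrary nonnegative data, with demands and sales at every level. For two levels the factor is $(1+o(1))\ln T/\ln\ln T$, and it stays unbounded after adding all valid inequalities that involve at most $T^{o(1)}$ commodities.

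**KEYWORDS.** Lot-sizing with sales. Multicommodity formulation. Integrality gap.

**Main Area:** Lot-sizing.

## 1. Introduction

Multicommodity formulations are a standard way to strengthen production planning models. They extend to any number of levels and have only $O(T^2)$ variables when that number is fixed. It is therefore useful to know how much their linear relaxations can overestimate the profit when sales are optional.

Krarup and Bilde [5] proved that such a formulation solves the basic uncapacitated problem. Loparic et al. [8] described the convex hull of the single-level problem with sales. Melo [9] showed that the multicommodity formulation projects onto this hull when demands are zero. For two levels with sales he turned to dynamic programming formulations with $O(T^4)$ variables.

For problems without sales, Melo and Wolsey [10], Zhang et al. [11] and Zhao and Zhang [12] gave exact formulations for two levels or for a fixed number of levels. The comparison in [11] places the multicommodity formulation between a family of valid inequalities and the exact formulation. Levi et al. [6] obtained constant-factor guarantees on the total cost of multi-level problems without sales, under assumptions on the costs.

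Related bounds exist in network design. Chekuri et al. [2] bounded the integrality gap of planar directed Steiner tree with $k$ terminals by $O(\log^2k)$. Hershkowitz and Huang [3] obtained a polylogarithmic bound for planar length-constrained spanning trees when the length limit may be exceeded. Neither result preserves the unit cost of each path, on which the profit from a sale depends. We know of no earlier worst-case bound of the kind given here for multi-level problems with sales.

The ratio of two profits is uninformative, since the true optimum can be zero. We instead compare revenues and unit costs exactly and place the whole loss on the set-up costs, as in the bifactor guarantees of facility location [4]. Let $z(f)$ and $z_{MC}(f)$ be the optimal profits of an instance and of its multicommodity relaxation under set-up costs $f$. Define $\alpha_L(T)$ as the least $\alpha\ge1$ such that

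$$z_{MC}(\alpha f)\le z(f)$$

for all instances with $L$ levels and $T$ periods. An exact formulation has factor 1.

In Section 2 we give the formulation and recover $\alpha_1(T)=1$. In subsection 3.1 we show how to round a fractional solution one level at a time. In subsection 3.2 we prove that $\alpha_2(T)=(1+o(1))\ln T/\ln\ln T$, and we give a lower bound for strengthened formulations. In subsection 3.3 we prove that, for every fixed $L$,

$$\alpha_L(T)=\Theta\!\left(\frac{\ln T}{\ln^{(L)}T}\right),\qquad\text{where }\ln^{(1)}=\ln\text{ and }\ln^{(l+1)}=\ln\circ\ln^{(l)}.$$

Thus the single-level exactness in [9] is the first member of a sequence in which each further level makes the relaxation weaker by an unbounded factor.

## 2. The multicommodity formulation and the single-level problem

There are levels $1,\dots,L$, each supplying the next, and periods $1,\dots,T$. At level $l$ in period $t$ a demand $d^l_t$ must be met, and up to $u^l_t$ further units may be sold at unit revenue $e^l_t$. Production there has set-up cost $f^l_t$ and unit cost $p^l_t$. All data are nonnegative. With production $x$, stock $s$, sales $v$ and set-ups $y$, the problem is

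$$
\begin{aligned}
(STD)\quad z(f)=\max\ &\textstyle\sum_{l,t}\big(e^l_tv^l_t-p^l_tx^l_t-f^l_ty^l_t\big)\\
&s^l_{t-1}+x^l_t=d^l_t+v^l_t+x^{l+1}_t+s^l_t,\\
&0\le v^l_t\le u^l_t,\quad 0\le x^l_t\le My^l_t,\quad s^l_t\ge0,\quad y^l_t\in\{0,1\},
\end{aligned}
$$

where $x^{L+1}=0$, $s^l_0=s^l_T=0$ and $M$ is large. Linear holding costs can be absorbed into $p$ and $e$. Idle periods can be appended to any instance, so $\alpha_L(T)$ is nondecreasing in $T$.

A *set-up* is a pair $a=(l,t)$. A *route to* $(l,t)$ is a sequence $P=(t_1\le\dots\le t_l)$ with $t_l\le t$. It uses the set-ups $(i,t_i)$ and has *price* $c(P)=\sum_{i\le l}p^i_{t_i}$. Given $y\ge0$, a *packing* assigns weights $w_P\ge 0$ to routes so that

$$\textstyle\sum_{P\ni a}w_P\le y_a\quad\text{for every set-up }a.$$

Its *value* is $\sum_Pw_P$.

In the multicommodity relaxation $(MC)$, each demand and each sales opportunity is a separate commodity. One chooses $y\in[0,1]^{LT}$ and, for each commodity at $(l,t)$, a packing of routes to $(l,t)$.

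- For a demand, the packing has value 1 and costs $d^l_t\sum_Pw_Pc(P)$.
- For a sale, it has value at most 1 and earns the *margin* $u^l_t\sum_Pw_P(e^l_t-c(P))$.

The objective is the total margin minus the cost of the demands and minus $f\cdot y$. By flow decomposition this is the usual formulation with one flow per commodity.

For a set $Y$ of set-ups, let $D^l_Y(t)$ be the least price of a route to $(l,t)$ inside $Y$, or $\infty$ if there is none.

**Observation 1.** *With the convention $0\cdot\infty=0$, the best plan that opens the set-ups $Y$ has profit*

$$\sum_{l,t}\Big[u^l_t\big(e^l_t-D^l_Y(t)\big)^+-d^l_tD^l_Y(t)\Big]-f(Y).$$

Let $\varphi^l(t,\theta)$ be the largest value of a packing of routes to $(l,t)$ with prices at most $\theta$. It is nondecreasing in $t$, is a nondecreasing right-continuous step function of $\theta$, and scales linearly with $y$. We call a random set $Y$ an *$\alpha$-rounding* of $y\ge0$ if $\Pr[a\in Y]\le\alpha y_a$ for all $a$ and

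$$\Pr[D^l_Y(t)\le\theta]\ge\min\{1,\varphi^l(t,\theta)\}\quad\text{for all }l,t,\theta.\tag{1}$$

Bounding a gap through a distribution of integer solutions is a familiar approach, see [1].

**Proposition 1.** *If every $y\geq 0$ has an $\alpha$-rounding, where $\alpha\ge1$, then $\alpha_L(T)\le\alpha$.*

*Proof.* Take an optimal solution of $(MC)$ under the costs $\alpha f$, and an $\alpha$-rounding $Y$ of its vector $y$. Fix a commodity at $(l,t)$, write $D=D^l_Y(t)$, and let $F(\theta)$ be the weight of its routes of price at most $\theta$. By (1), $F(\theta)\le\Pr[D\le\theta]$. For a sale with revenue $e$,

$$\textstyle\sum_Pw_P(e-c(P))\le\int_0^eF(\theta)\,d\theta\le \mathbb E(e-D)^+.$$

For a demand, $\sum_Pw_Pc(P)=\int_0^\infty(1-F(\theta))\,d\theta\ge\mathbb E D$. Also $\mathbb E f(Y)\le\alpha f\cdot y$. By Observation 1, the expected profit of $Y$ is at least $z_{MC}(\alpha f)$. □

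The next statement is a probabilistic form of the known single-level results [5, 8, 9].

**Proposition 2.** *Consider finitely many objects, each with a time, a price and a nonnegative weight. There is a random selection such that:*

1. *each object is selected with probability at most its weight;*
2. *for all $(t,\theta)$, an object of time at most $t$ and price at most $\theta$ is selected with probability at least $\min\{1,G\}$, where $G$ is the total weight of such objects.*

*In particular, on one level every $y\ge 0$ has a 1-rounding, and $\alpha_1(T)=1$.*

*Proof.* Start with the function $X\equiv\infty$ on $[0,1)$ and process the objects in order of time. For an object of price $c$ and weight $g$, choose a set $I$ of measure $\min\{1,g\}$ on which $X$ is largest. Replace $X$ by $\min\{X,c\}$ on $I$.

For $\theta\ge c$, the set $I$ either lies in $\{X>\theta\}$ or contains it. The update therefore raises the measure of $\{X\le\theta\}$ by $g$ or makes it 1. For $\theta<c$ this measure is unchanged. Now draw $\omega$ uniformly from $[0,1)$ and select the objects whose sets $I$ contain $\omega$. □

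## 3. The uncapacitated lot-sizing problem in series with sales

In this section we first extend a rounding of $L-1$ levels to $L$ levels. We then treat two levels, where we find the leading constant, and finally any fixed number of levels.

### 3.1. Rounding one level at a time

We group the requirements (1) into bands according to the size of their right-hand sides. Within a band, we cut each route at the last point to which a sufficiently large packing arrives at no greater price. The upper levels supply that point, and the remaining parts of the routes are packed greedily. The price thresholds are in the spirit of the filtering of Lin and Vitter [7].

**Proposition 3.** *Let $L\ge2$, $b\ge2$ and $\alpha\ge1$. If every $y\ge0$ on $L-1$ levels has an $\alpha$-rounding, then every $y\geq 0$ on $L$ levels has an $\alpha'$-rounding, where*

$$\alpha'=4L^3b\,\alpha+4L^2\big(3+\log_b(2LT^2)\big).$$

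*Proof.* Put $\mu=4L^3b$, and let $U$ be an $\alpha$-rounding of $\mu y$ on the first $L-1$ levels. It satisfies (1) for $l<L$. We add set-ups to $U$ to satisfy (1) for $l=L$.

For $\pi\in\{1,b^{-1},b^{-2},\dots\}$, *band* $\pi$ consists of the pairs $(t,\theta)$ with

$$m:=\min\{1,\varphi^L(t,\theta)\}\in(\pi/b,\pi].$$

Only finitely many bands are nonempty. Fix one, and put $\sigma=\pi/\mu$. Call a set-up $a$ *negligible* if $y_a<\pi/(2bLT)$.

For $1\le l<L$ define

$$\theta^l(\tau)=\min\{\theta:\varphi^l(\tau,\theta)\ge\sigma\},$$

with value $\infty$ if there is no such $\theta$. This threshold is nonincreasing in $\tau$. When it is finite, the event $D^l_U(\tau)\le\theta^l(\tau)$ has probability at least $\mu\sigma=\pi$. Using auxiliary randomness, choose a subevent $E^l(\tau)$ of probability exactly $\pi$. For $l=0$, set $\theta^0(\tau)=0$ and let $E^0(\tau)$ be any event of probability $\pi$.

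A *tail of type* $l$, for $0\le l<L$, is a sequence $Q=(t_{l+1}\le\dots\le t_L)$ of non-negligible set-ups at levels $l+1,\dots,L$ with $\theta^l(t_{l+1})<\infty$. Define

$$c_i(Q)=\theta^l(t_{l+1})+\sum_{j=l+1}^ip^j_{t_j}\qquad(l<i\le L),$$

and call $c_L(Q)$ the price of $Q$. The tail is *light* if $c_i(Q)<\theta^i(t_{i+1})$ for all $l<i<L$.

*Step 1: every route $P=(t_1,\dots,t_L)$ without negligible set-ups ends in a light tail of price at most $c(P)$.*

Take the largest $l<L$ with $\sum_{j\le l}p^j_{t_j}\ge\theta^l(t_{l+1})$. Such an index exists because $l=0$ qualifies. The corresponding tail has $c_i(Q)\le\sum_{j\le i}p^j_{t_j}$ for all $i>l$. It is light by the maximality of $l$.

*Step 2: greedy weights.*

For each type separately, scan the light tails in order of nondecreasing price. Give each the largest weight $g(Q)$ that keeps the load of this type on every set-up $a$ at most $y_a$. Every light tail $Q$ then contains a set-up that is saturated by tails of the same type and of price at most $c_L(Q)$.

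*Step 3: for $l<i<L$ and any period $t$, the light tails of type $l$ with $t_i\le t<t_{i+1}$ have total weight less than $\sigma$.*

Suppose not, and choose weights $g'\le g$ on these tails with sum $\sigma$. For each such tail $Q$, take a packing of value $\sigma$ to $(l,t_{l+1})$ with prices at most $\theta^l(t_{l+1})$. For $l=0$ use the empty route. Scale this packing by $g'(Q)/\sigma$ and extend its routes by $t_{l+1},\dots,t_i$.

The sum over $Q$ is a packing of value $\sigma$ to $(i,t)$. Indeed, on levels up to $l$ it is a convex combination of packings, and on later levels its loads are at most those of $g$. If $Q^*$ maximizes $c_i$ among these tails, then

$$\theta^i(t)\le c_i(Q^*)<\theta^i(t^*_{i+1})\le\theta^i(t),$$

a contradiction.

*Step 4: for $(t,\theta)$ in the band, the light tails with $t_L\le t$ and price at most $\theta$ have total weight $G\ge m/(4L)$.*

Take a packing of value $m$ to $(L,t)$ with prices at most $\theta$. Routes through negligible set-ups carry less than $\pi/(2b)<m/2$. Classify the other routes by the type of the tail from Step 1.

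By Step 2, each route of type $l$ meets the set $Z_l$ of set-ups in periods at most $t$ that are saturated by tails of type $l$ and price at most $\theta$. These routes therefore weigh at most $y(Z_l)$. A tail meeting $Z_l$ either ends by period $t$ or is counted in Step 3 for some $i$, and it has at most $L$ set-ups. Hence

$$y(Z_l)\le L(G_l+L\sigma),$$

where $G_l$ is the contribution of type $l$ to $G$. Summing over the types gives $m/2\le LG+L^3\sigma$. Since $L^3\sigma=\pi/(4b)<m/4$, the claim follows.

*Step 5: rounding.*

Apply Proposition 2 to all light tails, with times $t_L$, prices $c_L(Q)$ and weights $4Lg(Q)/\pi$. Make this selection independently of $U$ and of the events $E^l(\tau)$. Open the set-ups of a selected tail of type $l$ if $E^l(t_{l+1})$ occurs.

For $(t,\theta)$ in the band, a tail counted in $G$ is selected with probability at least $m/\pi$. Given the selection, fix one such tail. Its event occurs with probability $\pi$, and then $U$ and this tail contain a route to $(L,t)$ of price at most $\theta$. This proves (1).

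It remains to bound the probability that some band opens a given set-up $a$. For a single band this probability is:

- at most $4L^2y_a$, because the tails through $a$ weigh at most $Ly_a$;
- at most $LT\pi$, because one of at most $LT$ events must occur;
- zero if $\pi>2bLTy_a$, because $a$ is then negligible.

The bands with $\pi\le y_a/T$ contribute at most $2Ly_a$ in total. At most $2+\log_b(2LT^2)$ other bands contribute. Adding $\Pr[a\in U]\le\mu\alpha y_a$ gives the bound. □

### 3.2. The special case with two levels

#### 3.2.1. A lower bound

Let $(MC_r)$ be $(MC)$ together with every linear inequality that is valid when $y$ is binary and that involves only $y$ and the variables of at most $r$ commodities. Denote its optimal value by $z_r(f)$, so that $z_r(f)\le z_{MC}(f)$.

**Proposition 4.** *For integers $r\ge1$, $b\ge\max\{2,r\}$ and $J\ge1$, there is a two-level instance with $J+b^J$ periods, zero demands and sales only at level 2, such that $z(f)=0$ and $z_r(\alpha f)>0$ whenever*

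$$\alpha<\frac{J(1-1/b)(1-b^{-J})}{1+rJ/b}.$$

*Proof.* Put $n=b^J$ and $W=n^2$. Label the first $J$ periods $j=0,\dots,J-1$ and the remaining periods $k=1,\dots,n$. The *class* $j(k)$ is the exponent of the largest power of $b$ that divides $k$. The data are as follows.

- The level-1 set-up in initial period $j$ has set-up cost $n/b^{j+1}$ and unit cost $W^{j-1}$.
- The level-2 set-up in period $k$ has set-up cost 1 and unit cost $q_k=\sum_{i=k}^{n-1}W^{j(i)}$.
- Every other set-up has set-up cost $n$ and unit cost 0.
- Each period $t\in\{1,\dots,n-1\}$ of class $j$ offers $W^{-j}$ units of sales at revenue $q_t+W^j$.

The *block* of a sale $t$ of class $j$ is $\{t-b^j+1,\dots,t\}$. Blocks of the same class are disjoint.

Using only the first two kinds of set-ups, each sale earns at most 1. A route $(j',k)$ gives a sale of class $j$ no positive margin if $j'>j$. It also gives none if $k\le t-b^j$, since then $q_k-q_t\ge W^j$. If $j'=j$ and $k$ is in the block, the price is at most $q_t+b^jW^{j-1}$, so the margin is at least $1-1/n$.

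To exclude the third kind of set-up, we give each of them unit cost $\max_te^2_t$ in place of 0, so that no route through them has a positive margin. Now consider a plan, and let $j$ be its first open level-1 set-up among the initial periods. If there is none, the plan earns nothing. Sales of class below $j$ earn nothing. There are at most $n/b^{j+1}$ sales of class above $j$, which is the cost of set-up $j$. Each profitable sale of class $j$ needs its own level-2 set-up, at cost 1. Thus $z(f)=0$.

Now set $y^2_k=1/n$ and $y^1_j=rb^j/n\le1$, with all other entries zero. Each sale of class $j$ sends weight $1/n$ along $(j,k)$ for every $k$ in its block. There are $(1-1/b)n/b^j$ sales of class $j$, so the total margin is at least $J(1-1/b)(1-1/n)$. The set-up cost is $1+rJ/b$.

To see that this point satisfies $(MC_r)$, fix at most $r$ sales. Choose $k$ uniformly and open $(2,k)$. For each of the fixed sales whose block contains $k$, open the level-1 set-up $j$ of its class and serve the sale fully along $(j,k)$. The expected route weights of these sales are the prescribed ones. Each set-up $a$ is opened with probability at most $y_a$, and opening further set-ups at random gives equality. Hence every valid inequality on these commodities holds. □

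#### 3.2.2. A matching rounding

**Proposition 5.** *On two levels, every $y\ge0$ has an $\alpha$-rounding with $\alpha=(1+o(1))\ln T/\ln\ln T$, uniformly in the data.*

*Proof.* For large $T$, put $\varepsilon=1/\ln\ln T$ and $b=\varepsilon^4\ln T$. We construct a set $Y$ that satisfies (1) at level 1 and for which, with $m=\varphi^2(t,\theta)$,

$$\Pr[D^2_Y(t)\le\theta]\ge\begin{cases}1&\text{if }m>\varepsilon,\\(1-5\varepsilon)m&\text{if }m\le\varepsilon.\end{cases}\tag{2}$$

Applying this construction to $y/(1-5\varepsilon)$ then gives a rounding.

For level 1 and for the pairs with $m>\varepsilon$, apply the construction of Proposition 3 to $y/\varepsilon$. Use base 2 and keep only $U$ and the band $\pi=1$. This opens each set-up $a$ with probability $O(y_a/\varepsilon)$.

For the other pairs, use the bands $m\in(\varepsilon\pi/b,\varepsilon\pi]$ with $\pi\in\{1,b^{-1},\dots\}$. We write $i$ for level-1 set-ups and $k$ for level-2 set-ups. Open two independent sets at level 1, shared by all bands:

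- a 1-rounding $U'$ of $(b/\varepsilon^2)y^1$;
- a set $V$ that contains each $i$ independently with probability $\eta_i=\min\{1,y^1_i/\varepsilon^2\}$.

Fix a band and put $\sigma=\varepsilon^2\pi/b<\varepsilon m$. Define $\theta^1(k)$ and events $E^1(k)$ of probability $\pi$ as before, using $U'$ and independently of $V$. Discard every $k$ with $y^2_k<\sigma/T$.

The light tails are the tails $(k)$ of finite price $\theta^1(k)+p^2_k$, and the pairs $(i,k)$ with $i\le k$ and $p^1_i<\theta^1(k)$. Run one greedy scan over both types together. Give $k$ capacity $\min\{y^2_k,\pi\}$ and give $i$ capacity $y^1_i/\varepsilon$. Step 3, applied to the weights $\varepsilon g$, shows that the pairs with $i\le t<k$ weigh less than $\sigma/\varepsilon$.

Define $G$ as in Step 4, and take a packing of value $m\le\pi$ to $(2,t)$ with prices at most $\theta$. Each of its routes meets a discarded set-up, or a set-up saturated by tails of price at most $\theta$. The routes meeting discarded set-ups weigh at most $\sigma$. Those meeting saturated level-2 set-ups weigh at most $G$. Those meeting saturated level-1 set-ups weigh at most $\varepsilon(G+\sigma/\varepsilon)$. Therefore $m\le(1+\varepsilon)G+2\sigma$, and

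$$G\ge m':=(1-3\varepsilon)m.$$

Associate the event $F_Q=E^1(k)$ with a tail $Q=(k)$, and the event $F_Q=\{i\in V\}$ with a tail $Q=(i,k)$. The capacities ensure that $g(Q)\le\Pr[F_Q]$. For each tail of positive weight, toss an independent coin that shows heads with probability $g(Q)/\Pr[F_Q]$. The tail *succeeds* if its coin shows heads and $F_Q$ occurs, and in that case we open $k$. So $Q$ succeeds with probability $g(Q)$, and a success provides a route of price at most that of $Q$.

To prove (2), we may reduce the weights of the tails counted in $G$ so that they sum to $m'$. Two distinct tails $Q,Q'$ both succeed with probability at most:

- $g(Q)g(Q')/\pi$, if both have the form $(k)$;
- $g(Q)g(Q')/\eta_i$, if they share the set-up $i$;
- $g(Q)g(Q')$, otherwise.

We have $m'\le\varepsilon\pi\le\varepsilon$, and the weight on $i$ is at most $\min\{y^1_i/\varepsilon,m'\}\le\varepsilon\eta_i$. Each of the three cases therefore contributes at most $\varepsilon m'$ to the sum over ordered pairs. By the Bonferroni inequality, some tail succeeds with probability at least $(1-\tfrac32\varepsilon)m'\ge(1-5\varepsilon)m$.

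A band opens $k$ with probability at most $\min\{y^2_k,\pi\}$, and it never does so if $\pi>bTy^2_k/\varepsilon^2$. Summing over the bands gives at most $(4+\log_b(T/\varepsilon^2))y^2_k$. Altogether, every set-up $a$ is opened with probability at most

$$\big(\log_bT+O(b/\varepsilon^2)\big)y_a=(1+o(1))\frac{\ln T}{\ln\ln T}\,y_a.\qquad\square$$

**Theorem 6.** *We have $\alpha_2(T)=(1+o(1))\ln T/\ln\ln T$. If $(MC)$ is replaced by $(MC_r)$ with $r=T^{o(1)}$, the corresponding factor is still at least*

$$(1-o(1))\frac{\ln T}{\ln r+\ln\ln T},$$

*which tends to infinity. The lower bounds hold with zero demands and sales only at level 2.*

*Proof.* The upper bound follows from Propositions 1 and 5. In Proposition 4 take $b=r\lceil\ln T\rceil$ and the largest $J$ with $J+b^J\le T$. Then $J=(1+o(1))\ln T/\ln b$ and $rJ/b\to0$. The case $r=1$ gives the lower bound on $\alpha_2(T)$. □

### 3.3. The general problem

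We now show that Proposition 3 gives the right order of growth for every fixed number of levels.

**Proposition 7.** *Fix $L\ge2$. For every sufficiently large power of two $T$, there is an instance with zero demands, sales only at level $L$, and stationary set-up and holding costs, such that $z(f)=0$ and $z_{MC}(\alpha f)>0$ for some $\alpha=\Omega(\ln T/\ln^{(L)}T)$.*

*Proof.* Define

$$K=\lceil\ln^2T\rceil,\qquad h_l=K^{l-L},\qquad\rho_1=\ln(1+T),\qquad\rho_{l+1}=\ln(2\rho_l),\qquad R=2\rho_L+3.$$

For large $T$ we have $\rho_l\ge1$ and $K/\rho_l\ge1+\log_2K$ for all $l\le L$. Moreover $\rho_L=(1+o(1))\ln^{(L)}T$.

Level $l$ has set-up cost $R/h_l$ in every period and echelon holding cost $h_l$. Let $\nu_t$ be the largest power of two dividing $t$. In period $t$, up to $1/\nu_t$ units can be sold at revenue $\nu_t$. In the notation of $(STD)$, this means

$$p^l_t=h_l(T-t),\qquad e^L_t=\nu_t+(T-t)\textstyle\sum_lh_l,\qquad u^L_t=1/\nu_t.$$

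A sale in period $t$ along $(t_1,\dots,t_L)$ has unit margin

$$\nu_t-\textstyle\sum_lh_l(t-t_l).\tag{3}$$

*A fractional solution.* Set $y^l_t=h_l/T$. The total set-up cost is $LR$.

Consider a period $t\ge\nu_t/h_1$. For real $\xi\in[0,\nu_t/L)$, use the route $t_l=t-\lfloor\xi/h_l\rfloor$, with weight density $1/T$ in $\xi$. These routes satisfy $1\le t_1\le\dots\le t_L\le t$, and their total weight is at most 1. A set-up at level $l$ is used for an interval of $\xi$ of length at most $h_l$, so the weights form a packing. By (3), the margin of period $t$ is at least

$$\frac1{\nu_tT}\int_0^{\nu_t/L}(\nu_t-L\xi)\,d\xi=\frac{\nu_t}{2LT}.$$

For each power of two $\nu\le h_1T/2$, there are $T/(4\nu)$ periods $t>T/2$ with $\nu_t=\nu$, and all of them satisfy $t\ge\nu_t/h_1$. The total margin is therefore at least $\log_2(h_1T/2)/(8L)$. So $z_{MC}(\alpha f)>0$ for

$$\alpha<\frac{\log_2(h_1T/2)}{8L^2R}=\Theta\!\left(\frac{\ln T}{\ln^{(L)}T}\right).$$

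*The integer solutions.* Fix a set of open set-ups. If period $t$ has a route, its cheapest route takes the last open level-$L$ set-up up to $t$, then the last open level-$(L-1)$ set-up up to that one, and so on. These routes are monotone in $t$, and they form a forest rooted at level 1. Set-ups on none of these routes can be dropped.

The periods routed through a set-up $a$ form an interval. Let $\beta(a)$ be its first period and $n(a)$ its number of periods. For $a$ at a level $l<L$, the intervals of the children of $a$ partition that of $a$. Set $A(a)=1$ at level 1. For a child $a'$ of a level-$l$ set-up $a$, set

$$A(a')=A(a)+h_l\big(\beta(a')-\beta(a)\big).$$

Let $\Pi(a)$ be the margin earned in the interval of $a$, minus the set-up costs of $a$ and its descendants. We claim that, for $a$ at level $l$,

$$\Pi(a)\le\frac2{h_l}\left(\ln\Big(1+\frac{h_l\,n(a)}{A(a)}\Big)-\rho_l\right)^{+}.\tag{4}$$

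At level 1 the right-hand side is zero, since $h_1n(a)\le T$. Thus (4) implies $z(f)=0$. We prove (4) by downward induction on $l$, writing $A$, $\beta$ and $n$ for the values at $a$.

Let $l=L$. In a period $t$ of the interval, the holding cost in (3) is at least $A-1+(t-\beta)$. Each period earns at most 1, and a positive margin requires both $\nu_t>A/2$ and $t-\beta<\nu_t$. At most one period of the interval has $\nu_t\ge n$. For each power of two $\nu\in(A/2,n)$, at most one period has $\nu_t=\nu$ and $t-\beta<\nu$. The margin is therefore at most

$$3+\log_2(1+n/A)\le3+2\ln(1+n/A).$$

Subtracting $R$ gives (4).

For the induction step we use the inequality

$$\big(\ln(1+K\zeta)-\rho_{l+1}\big)^+\le\frac K{\rho_l}\ln(1+\zeta)\qquad(\zeta\ge0).\tag{5}$$

For $\zeta\le1$, the tangent to the logarithm at $2\rho_l$ bounds the left-hand side by $K\zeta/(2\rho_l)$, and $\zeta/2\le\ln(1+\zeta)$. For $\zeta\ge1$, we have $\ln(1+K\zeta)\le(1+\log_2K)\ln(1+\zeta)$. This proves (5).

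Let $a$ be at level $l<L$, with children $a_1,a_2,\dots$ in order of time. Put $\zeta_j=h_ln(a_j)/A(a_j)$. Since $h_{l+1}=Kh_l$, the induction hypothesis and (5) give

$$\Pi(a_j)\le\frac{2}{h_l\rho_l}\ln(1+\zeta_j).$$

Consecutive children satisfy $A(a_{j+1})=A(a_j)(1+\zeta_j)$, and $A(a_1)=A$. The sum therefore telescopes, and

$$\Pi(a)\le\frac2{h_l\rho_l}\ln\Big(1+\frac{h_ln}A\Big)-\frac R{h_l}.$$

As $R\ge2$ and $\rho_l\ge1$, this implies (4). □

**Theorem 8.** *For every fixed $L\ge1$,*

$$\alpha_L(T)=\Theta\!\left(\frac{\ln T}{\ln^{(L)}T}\right),$$

*with constants depending only on $L$. The upper bound holds for arbitrary nonnegative data. The lower bound holds with zero demands, sales only at the last level, and stationary set-up and holding costs.*

*Proof.* The case $L=1$ is Proposition 2. For $L\ge2$, the lower bound follows from Proposition 7, applied to the largest power of two not exceeding $T$.

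For the upper bound, assume inductively that on $L-1$ levels there are roundings with $\alpha=O(\ln T/\ln^{(L-1)}T)$. Apply Proposition 3 with $b=(\ln^{(L-1)}T)^{1/2}$. Since $\ln b=\frac12\ln^{(L)}T$, we obtain

$$\alpha'=O\!\left(\frac{\ln T}{(\ln^{(L-1)}T)^{1/2}}+\frac{\ln T}{\ln^{(L)}T}\right)=O\!\left(\frac{\ln T}{\ln^{(L)}T}\right).$$

Proposition 1 completes the proof. □

## 4. Final Remarks

We determined, for every fixed number of levels, the order of the factor by which the multicommodity relaxation of lot-sizing with sales can understate set-up costs. Zero demands, under which the single-level formulation is exact, already give the worst case up to a constant. With two levels, the relaxation can report a margin of about $\ln T/\ln\ln T$ times its set-up cost on an instance in which no plan is profitable. Any strengthening by valid inequalities that achieves a bounded factor must use inequalities that link at least $T^{\delta}$ commodities, for some $\delta>0$.

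The leading constant for $L\ge3$ remains open, as does the behaviour of $\alpha_L(T)$ when $L$ grows with $T$. Our lower bounds use the freedom to decline a sale, and we have not determined whether the factor is bounded for fixed $L$ when there are only demands. The bounds are asymptotic and concern the worst case, so they do not predict the quality of the relaxation on typical instances.
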